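# OPTIMAL BANDED CORPUS ATTACKS: DENSEST $k$-SUBGRAPH ON PROPER INTERVAL GRAPHS IS IN P

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a corpus and a query workload, a pre-indexing adversary picks $k$ corpus graphs to perturb so as to maximize a pairwise ranking loss. We ask when the optimal attack can be computed. Perturbations reinforce one another in pairs, which makes the task a weighted densest $k$-subgraph problem. When the interactions form a uniform band, it is exactly vertex-weighted densest $k$-subgraph on proper interval graphs. Even without weights, the complexity of that problem is an open question going back to Corneil and Perl (1984). We give a deterministic polynomial-time algorithm for arbitrary vertex weights. It also solves minimum bisection on proper interval graphs. The main ingredient is a rigidity theorem: around any location, a locally near-optimal set is essentially determined by $O(\log n)$ bits. We use this to maintain a polynomial-size library of partial solutions whose error halves in every round.

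## 1 INTRODUCTION

Given a query graph, a neural subgraph retriever ranks a corpus by a learned distance. Anonymous (2027) studies an adversary who edits a few corpus graphs before indexing, aiming to maximize the ranking loss on past queries. Their method, QUPAC, selects the graphs greedily. Its guarantee depends on a submodularity parameter, which is small when edits do little damage separately and much damage together.

Such synergies turn the selection into a densest $k$-subgraph problem, which is NP-hard in general. A basic structured case arises when the corpus lies along one axis and each item interacts equally with a band of nearby items. The interaction graph is then a proper interval graph, also called a unit interval graph.

This case already meets an old obstacle. Corneil & Perl (1984) left densest $k$-subgraph open on interval graphs, and it has stayed open on proper interval graphs (Backer & Keil, 2010). The best established guarantee is an approximation scheme (Nonner, 2016; Alimi et al., 2026). Appendix B gives the history.

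**Our goal** We seek an exact polynomial-time algorithm, with no restriction on the budget, the width of the band or the individual attack gains.

### 1.1 PRESENT WORK

Theorem 2 provides such an algorithm. A proper interval graph is a sequence of cliques, which suggests a left-to-right dynamic program. There are two difficulties. **(1)** A solution can meet a clique in exponentially many ways. **(2)** The budget can force a locally unprofitable choice at each of $\log n$ scales, and guessing where these choices occur takes superpolynomial time. We overcome them as follows.

**Sorting two solutions** We reassign the vertices on which two solutions disagree, giving the early ones to one solution and the late ones to the other. If the solutions have equal counts in each clique, this gains quadratically in their disagreement, outside two cliques.

**Profiles without positions** At each scale, we record the best gain from adding vertices and the best gain from removing them. These numbers fail to govern a near-optimal set in at most one region. There we record a few digits of the clique counts, but not the location of the region. This costs $O(1)$ bits per scale.

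**Rigidity** We show that two locally near-optimal sets with a common profile, and with equal counts in one window, nearly coincide in part of that window.

**Growing and pruning** Exact optimization over short stretches improves a library of partial solutions, but enlarges it. Rigidity lets us shrink it back to a fixed polynomial size while keeping a factor-two improvement.

## 2 PRELIMINARIES

**Notation** Let $H$ be a graph on $V=\{1,\dots,n\}$ with rational vertex weights $h_v$. We write $\mathcal N[v]$ for the closed neighborhood, $e(S)$ for the number of edges inside $S$, and $e(A,B)$ for the number between disjoint sets $A,B$. The symmetric difference is $S\oplus T$, its size is the *distance* between $S$ and $T$, and $[a]_+=\max\{0,a\}$. Define
$$f(S)=e(S)+\sum_{v\in S}h_v,\qquad \mu_S(v)=h_v+|\mathcal N[v]\cap S|.$$

**Proper interval graphs** A graph is a proper interval graph if and only if its vertices can be ordered so that
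$$u<v<w\ \text{ and }\ uw\text{ is an edge}\quad\Longrightarrow\quad uv\text{ and }vw\text{ are edges}.\tag{1}$$
Such an order can be found in linear time (Looges & Olariu, 1993), and we fix one. The later neighbors of any vertex form a clique.

**Cells** Repeatedly remove the first remaining vertex together with its later neighbors. This partitions $V$ into *cells* $C_1,C_2,\dots$. Set $C_i=\emptyset$ for all other integers $i$. By (1), each cell is a clique of consecutive vertices, and every edge lies in one cell or joins consecutive cells. A vertex of $C_i$ is adjacent to a prefix of $C_{i+1}$ and a suffix of $C_{i-1}$. We use only these properties, which survive reversal of the order. We call $S\cap C_i$ a *trace* of $S$, and its size a *cell count*.

**Signs** Given sets $S,T$, call the vertices of $P=S\setminus T$ *positive* and those of $N=T\setminus S$ *negative*. Edges between $P$ and $N$ are *cut edges*. We have
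$$f(S)+f(T)=f(S\cup T)+f(S\cap T)-e(P,N).\tag{2}$$
Changing signs gives a new pair with the same union and intersection. Hence any decrease in the number of cut edges is an equal increase in $f(S)+f(T)$.

Let $D_i=(P\cup N)\cap C_i$ have $p_i$ positive and $n_i$ negative vertices. Put $m_i=p_i+n_i$ and $t_i=p_i-n_i$. A *separated pair of size $s$* consists of two disjoint $s$-sets, all of one sign, each inside a single cell, with no edge between them.

## 3 PROPOSED APPROACH

### 3.1 THE OPTIMIZATION TASK

**Objective** Fix one label-preserving perturbation for each corpus graph $c$. For a query $q$, let $d_{qc}$ be its clean distance. The perturbation raises this distance by $A_{qc}$ if $c$ is relevant, and lowers it by $A_{qc}$ otherwise. As in Assumption 1 of Anonymous (2027), let $A_{qc}\ge0$. Attacking the set $S$ produces the loss
$$\mathcal L(S)=\sum_q\ \sum_{c\text{ relevant}}\ \sum_{c'\text{ irrelevant}}\big[\gamma+d_{qc}-d_{qc'}+A_{qc}\mathbf 1_{c\in S}+A_{qc'}\mathbf 1_{c'\in S}\big]_+ .$$
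Let $I_{qc}=[\gamma+d_{qc},\gamma+d_{qc}+A_{qc}]$ for relevant $c$, and $I_{qc}=[d_{qc}-A_{qc},d_{qc}]$ otherwise. All proofs are in Appendix C.

**Proposition 1.** For suitable $h_c\geq0$,
$$\mathcal L(S)=\mathcal L(\emptyset)+\sum_{c\in S}h_c+\sum_{\{c,c'\}\subseteq S}\omega_{cc'},$$
where $\omega_{cc'}$ sums the length of $I_{qc}\cap I_{qc'}$ over the queries giving $c,c'$ opposite labels. Conversely, for every graph with $n\ge2$ and $h\ge0$, some table of labels, distances and shifts gives $\mathcal L=f$.

Call a workload *banded* if $\omega$ is a positive multiple of the adjacency matrix of a proper interval graph. The loss is monotone, so the whole budget can be spent. Adding a constant to every $h_v$ does not change the best $k$-set. Thus finding an optimal banded attack is equivalent to the problem in our main theorem.

**Theorem 2 (Main result).** Given a proper interval graph, rational vertex weights $h$ and an integer $0\le k\le n$, a set maximizing $f(S)$ subject to $|S|=k$ can be found in deterministic polynomial time.

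Taking $h_v=-\deg(v)/2$ gives $f(S)=-\frac12e(S,V\setminus S)$. The same cut has $k(n-k)-e(S,V\setminus S)$ edges in the complement graph. This yields the following.

**Corollary 3.** Densest $k$-subgraph and minimum bisection are polynomial-time solvable on proper interval graphs. So are maximum cut and maximum bisection on their complements.

### 3.2 CHARACTERIZATION OF NEAR-OPTIMAL SETS

Assume $k\ge1$, fix an optimum $S^*$, and let $\lambda=\min_{v\in S^*}\mu_{S^*}(v)$. Exchanging $v\in S^*$ for $u\notin S^*$ gains at least $\mu_{S^*}(u)-\mu_{S^*}(v)$. Hence $\mu_{S^*}\le\lambda$ outside $S^*$. The algorithm tries all $O(n^2)$ possible values of $\lambda$.

We use absolute constants $\Lambda$, $K$ and $\delta$, fixed in Appendix C.4, where $\Lambda$ and $1/\delta$ are integers. A *window* consists of $2\Lambda+1$ consecutive cells.

**Stable sets** For $\rho>0$, a set $T$ of any size is *$\rho$-stable* if:

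- **(S1)** $\mu_T(v)\ge\lambda-\rho$ for $v\in T$, and $\mu_T(v)\le\lambda+\rho$ for $v\notin T$.
- **(S2)** $f(T')\le f(T)+\rho^2$ whenever $|T'|=|T|$ and $T\oplus T'$ lies in one window.

It is *strongly $\rho$-stable* if (S2) also holds for the union of any two windows.

**Profiles** A set $W$ inside a window is an *addition* for $T$ if $W\cap T=\emptyset$, and a *removal* if $W\subseteq T$. Its value is
$$g_T(W)=f(T\oplus W)-f(T)-\lambda\big(|T\oplus W|-|T|\big).$$
A *scale* is an integer $w=\lceil(1+\delta)^j\rceil$, for some integer $j\ge0$, with $\rho/\delta\le w\le n$. A *$\rho$-profile* specifies, for every scale $w$:

- two integer multiples $\alpha_w,\beta_w$ of $\delta w^2$ in $[-2w^2,2w^2]$;
- a sequence $(z_w(i))_{i\in\mathbb Z}$ of residues modulo $\delta^{-2}$, with period $10\Lambda$.

There are $O(\log n)$ scales and $O(1)$ choices per scale, so there are $n^{O(1)}$ profiles.

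The set $T$ *fits* the profile if the following hold for every scale $w$.

- **(F1)** Additions of size $w$ have value at most $\alpha_w$. Removals of size $w$ have value at most $\beta_w$.
- **(F2)** Call a window *active* if it contains an addition of size $w$ with value above $2\delta w^2-\beta_w$, or a removal of size $w$ with value above $2\delta w^2-\alpha_w$. Every cell $C_i$ of an active window satisfies
$$\big\lfloor |T\cap C_i|/(\delta w)\big\rfloor\equiv z_w(i)\pmod{\delta^{-2}}.$$

**Lemma 4.** Every strongly $\rho$-stable set fits some $\rho$-profile.

**Theorem 5 (Rigidity).** Let $S,T$ be $\rho$-stable sets that fit a common $\rho$-profile and have equal cell counts throughout a window. Then the window contains 21 consecutive cells, all but at most three of which satisfy $|(S\oplus T)\cap C_i|\le K\rho$.

### 3.3 GROWING AND PRUNING A LIBRARY

**High level overview** A *library* $\mathcal F$ assigns to each cell a family $\mathcal F_i$ of its subsets, always including $\emptyset$. A set is *composed* from $\mathcal F$ if each of its traces belongs to the corresponding family.

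An index $x$ is a *$\rho$-seam* if, for both $i=x$ and $i=x+1$, some member of $\mathcal F_i$ is within distance $\rho$ of $S^*\cap C_i$. Fix an even square $\Delta\ge2\Lambda+3$ with $\sqrt\Delta\ge32(8+6K)$. The library is *$\rho$-accurate* if any $\Delta$ consecutive indices include a $\rho$-seam.

Both routines below start a new library, and ignore ranges consisting only of empty cells.

**GROW$(\mathcal F,\rho)$** Enumerate all $x,x'$ with $\Delta\le x'-x<2\Delta$, all $B_i\in\mathcal F_i$ for $i\in\{x,x+1,x',x'+1\}$, and all cell counts on $C_{x+1},\dots,C_{x'}$. Among subsets $Y$ of these cells with those counts, maximize $f(B_x\cup Y\cup B_{x'+1})$ subject to two conditions:

- $Y\cap C_i$ is within distance $\rho$ of $B_i$ for $i=x+1$ and $i=x'$;
- $B_x\cup Y\cup B_{x'+1}$ satisfies (S1) at every vertex of $C_{x+1},\dots,C_{x'}$.

Whenever this is feasible, store the traces of one maximizer.

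**Lemma 6.** If $\mathcal F$ is $\rho$-accurate, some $k$-set $\widehat S$ composed from GROW$(\mathcal F,\rho)$ has the following properties.

**(1)** On any $\Delta$ consecutive cells, $\sum_i|(\widehat S\oplus S^*)\cap C_i|^2\le64\rho^2$ after omitting at most four cells.

**(2)** $\widehat S$ is strongly $6\rho$-stable.

**(3)** If $\rho<1$, then $\widehat S$ is optimal.

**PRUNE$(\mathcal F,\rho)$** Enumerate all windows, all cell counts on the window, and all $\rho$-profiles. For each choice, search for a $\rho$-stable set composed from $\mathcal F$ that has those counts and fits that profile. If there is one, store the traces of exactly one such set.

**Algorithm 1: Exact maximization**

1. **For** each $\lambda\in\{h_v+j:v\in V,\ 0\le j\le n\}$, run steps 2–4.
2. Set $\mathcal F_i\leftarrow\{\emptyset\}$ for all $i$, and $\rho\leftarrow n$.
3. **While** $\rho\ge1$, put $\rho'=16\rho/\sqrt\Delta$ and update
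$$\mathcal F\leftarrow\text{PRUNE}\big(\text{GROW}(\text{GROW}(\mathcal F,\rho),\rho'),\,6\rho'\big),\qquad\rho\leftarrow\rho/2.$$
4. Record the best $k$-set composed from GROW$(\mathcal F,\rho)$, if any.
5. **Return** the best recorded set.

## 4 CONCLUSION

Optimal attacks on banded workloads can be computed in polynomial time. This settles densest $k$-subgraph and minimum bisection on proper interval graphs. The algorithm rests on the fact that the influence of an exact budget can be described with constantly many bits per scale, without saying where it acts. Whether a similar description exists when intervals can be nested remains open.

## A LIMITATIONS

1. **Running time.** The exponent is an enormous absolute constant. The result classifies the problem and is not a practical attack.
2. **Attack model.** We fix one perturbation per graph and assume uniform banded interactions. We do not claim that trained retrievers produce such workloads.
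3. **General interval graphs.** The proof needs one partition into cells that serves all solutions. It does not settle the problem on arbitrary interval graphs.

## B RELATED WORK

**Dense subgraphs and bisection.** Corneil & Perl (1984) proved densest $k$-subgraph NP-hard on chordal graphs. Backer & Keil (2010) gave a $3/2$-approximation on proper interval graphs. Nonner (2016) gave an approximation scheme on interval graphs, which Alimi et al. (2026) extended to other objectives. Mertzios (2005) announced polynomial algorithms for the unweighted problem on both classes. The later papers just cited continue to treat the question as open, and we do not rely on that announcement. Minimum bisection is NP-hard on unit disk graphs, the two-dimensional analogue of our class (Díaz & Mertzios, 2017).

**Techniques.** The closest algorithmic result is Theorem 4 of Alimi et al. (2026), which optimizes exactly over a bounded number of consecutive cliques by interleaving their endpoints. Lemma 10 uses the same idea, with side constraints. Identity (2) and the price $\lambda$ are standard tools of supermodular optimization. The choice of radius in Lemma 9 is a region-growing argument in the style of Leighton & Rao (1999). To our knowledge, the profiles and the rigidity theorem are new.

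## C PROOFS OF THE TECHNICAL RESULTS

### C.1 PROOF OF PROPOSITION 1

Since $[u-v]_+=\int\mathbf 1_{t<u}\mathbf 1_{t>v}\,dt$, the summand for $(q,c,c')$ equals
$$\int\big(\mathbf 1_{t<\gamma+d_{qc}}+\mathbf 1_{c\in S}\mathbf 1_{t\in I_{qc}}\big)\big(\mathbf 1_{t>d_{qc'}}+\mathbf 1_{c'\in S}\mathbf 1_{t\in I_{qc'}}\big)\,dt.$$
Expanding proves the first claim.

For the converse, every query has a single relevant item $c$, at distance $0$. Items not mentioned have zero shift and are too distant to contribute. For each edge $cc'$, use a query with $d_{qc'}=\gamma+1$ and $A_{qc}=A_{qc'}=1$. Its loss is $\mathbf 1_{c\in S}\mathbf 1_{c'\in S}$. For each vertex $c$, use a query with $A_{qc}=h_c$ and one unshifted item at distance $\gamma$. Its loss is $h_c\mathbf 1_{c\in S}$. □

### C.2 THE SORTING LEMMA

To *sort* cells $a,\dots,b$, make the first $\sum_{i=a}^bp_i$ vertices of $D_a\cup\dots\cup D_b$ positive and the rest negative. This preserves $|S|$ and $|T|$.

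**Lemma 7.** Let $\tau=\sum_{i=a}^b|t_i|$. Let $G$ be the decrease, under sorting, in the number of cut edges with both ends in cells $a,\dots,b$.

**(1)** $G\ge\frac18\sum_{i\in[a,b]\setminus X}m_i^2-5\tau^2$ for some $X$ with $|X|\le2$.

**(2)** If these cells contain a separated pair of size $s$, then $G\ge s^2/8-5\tau^2$.

**(3)** If no $N$–$N$ edge joins $C_{a-1}$ to $C_a$, the number of cut edges between these two cells does not increase. The same holds for $C_b,C_{b+1}$ if no $P$–$P$ edge joins them.

*Proof.* Sorting is invariant under simultaneously reversing the order and exchanging the signs.

For (3), the new positive vertices of $D_a$ form a prefix of length at least $p_a$. A positive vertex of $C_{a-1}$ with $z$ neighbors in $D_a$ had at least $[z-p_a]_+$ cut edges to them, and now has at most that many. A negative vertex of $C_{a-1}$ had only positive neighbors in $D_a$. They form a prefix of length at most $p_a$, so they stay positive. The second statement is symmetric.

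For (1) and (2), treat cells outside $[a,b]$ as empty. Choose $j$ so that, after sorting, $D_i$ is positive for $i<j$ and negative for $i>j$. Let $\ell$ be the new number of positive vertices in $D_j$. Every remaining cut edge meets $D_j$, so
$$G\ge\sum_i p_in_i-\ell(m_j-\ell)+\sum_{y\in D_{j-1}\cup D_{j+1}}G_y,\tag{3}$$
where $G_y$ is the decrease in cut edges from $y$ to $D_j$.

With respect to the old signs, let $o_y\in\{p_j,n_j\}$ count the vertices of $D_j$ with sign opposite to $y$. Let $\sigma_y$ count the non-neighbors of $y$ in $D_j$ with its own sign. For $y\in D_{j+1}$, the non-neighbors in $D_j$ form a prefix, say of length $z$. The number of cut edges from $y$ to $D_j$ changes from $o_y-z+\sigma_y\ge0$ to $[\ell-z]_+$. Hence
$$G_y\ge\min\{0,\ o_y+\sigma_y-\ell\}.$$
For $y\in D_{j-1}$, the same holds with $m_j-\ell$ in place of $\ell$. Put $M=\max\{p_j,n_j\}$, and note that $p_in_i=(m_i^2-t_i^2)/4$.

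**Case 1: $\ell<M$ and $m_j-\ell<M$.** Every $G_y$ is at least $-\tau$. Using $\tau m\le m^2/8+2\tau^2$ in (3),
$$G\ge\tfrac14\sum_{i\ne j}m_i^2-\tfrac14\tau^2-\tau(m_{j-1}+m_{j+1})\ge\tfrac18\sum_{i\ne j}m_i^2-5\tau^2.$$
This proves (1). It also proves (2), since one set of a separated pair lies outside $C_j$.

**Case 2: otherwise.** By symmetry, assume $x=\ell-M\ge0$. Then $G_y\ge0$ on $D_{j-1}$, and $G_y\ge o_y-\ell+\min\{\sigma_y,x\}$ on $D_{j+1}$. Moreover,
$$p_jn_j+p_{j+1}n_{j+1}+\sum_{y\in D_{j+1}}o_y=(p_j+p_{j+1})(n_j+n_{j+1}).$$
Subtracting $\ell(m_j+m_{j+1}-\ell)$ from the right side leaves
$$\Big(\frac{m_j+m_{j+1}}2-\ell\Big)^2-\frac{(t_j+t_{j+1})^2}4.$$
Since $\ell=x+(m_j+|t_j|)/2$, inequality (3) gives
$$G\ge\tfrac14\sum_{i\ne j,j+1}m_i^2-\tfrac14\tau^2+\Big(\frac{m_{j+1}-|t_j|}2-x\Big)^2+\sum_{y\in D_{j+1}}\min\{\sigma_y,x\}.$$
This proves (1). It proves (2) unless the pair lies in cells $j,j+1$ and $\tau\le s/2$. In that case $m_{j+1}\ge2s-|t_{j+1}|$, and at least $s$ vertices of $D_{j+1}$ have $\sigma_y\ge s$. If $x\ge s/8$, the last sum is at least $s^2/8$. Otherwise the squared term is at least $(s-\tau/2-s/8)^2\ge s^2/8$. □

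### C.3 PROOF OF LEMMA 4

Fix a scale $w$. An addition $W$ of size $w$ has value $\sum_{v\in W}(\mu_T(v)-\lambda)+e(W)$. A removal has value $\sum_{v\in W}(\lambda-\mu_T(v))+w+e(W)$. By (S1), both are at most $\rho w+w^2\le2w^2$.

Choose the least admissible $\alpha_w,\beta_w$ satisfying (F1). Fix windows $U^+$ and $U^-$ containing a best addition and a best removal of size $w$, when these exist.

Suppose an addition $W$ makes a window active. Then $\beta_w>-2w^2$, so a best removal exists and has value above $\beta_w-\delta w^2$. The two values sum to more than $\delta w^2\ge\rho^2$. If no edge joined the two sets, performing both moves would contradict strong stability. So the center of the active window is within $2\Lambda+1$ of the center of $U^-$.

Likewise, a window made active by a removal has its center within $2\Lambda+1$ of that of $U^+$. If both kinds occur, then $U^+$ is itself made active by an addition. All active windows therefore lie in $4(2\Lambda+1)\le10\Lambda$ consecutive cells. Define $z_w$ on these cells by the congruence in (F2), and extend it periodically. □

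### C.4 PROOF OF THEOREM 5

Let $S,T$ be as in the theorem. Put $\varphi(v)=|\mathcal N[v]\cap P|-|\mathcal N[v]\cap N|=\mu_S(v)-\mu_T(v)$. By (S1),
$$\varphi\ge-2\rho\ \text{ on }P,\qquad\varphi\le2\rho\ \text{ on }N.\tag{4}$$
Making a set $W\subseteq N$ positive decreases the number of cut edges by
$$\operatorname{gain}(W)=e(W,P)-e(W,N\setminus W)=\sum_{v\in W}\varphi(v)+|W|+2e(W).\tag{5}$$
The common profile is used only through the next lemma.

**Lemma 8.** Let $W\subseteq N$ lie in a window, let $w=|W|$ be a scale, and suppose $\operatorname{gain}(W)>2\delta w^2$. Then every cell of that window has $|t_i|<\delta w$ or $|t_i|>w/(2\delta)$.

*Proof.* The set $W$ is an addition for $S$ and a removal for $T$. By (2), $g_S(W)+g_T(W)=\operatorname{gain}(W)$. By (F1), $g_S(W)>2\delta w^2-\beta_w$ and $g_T(W)>2\delta w^2-\alpha_w$. So the window is active for both sets. The two floors in (F2) are therefore equal or differ by at least $\delta^{-2}$, which gives the two alternatives. □

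**Constants** Let $\Theta=10^6$. Lemma 9 supplies absolute constants $L\ge7\Theta$ and $\varepsilon\in(0,1)$, independent of $\delta$. Set $\Lambda=6L$, choose $\delta\le\varepsilon/(100\Theta)$ with $1/\delta$ an integer, and set $K=4/(\varepsilon\delta)$.

Call the boundary between two consecutive cells a *break* if no $P$–$P$ edge crosses it, or if no $N$–$N$ edge crosses it. Let $j$ be the center of the given window, so that $t_i=0$ for $|i-j|\le6L$.

**Case A: both ranges $[j-6L,j-L]$ and $[j+L,j+6L]$ contain a break.**

Let $a,\dots,b$ be the cells between two such breaks. Exchanging $S$ and $T$ if necessary, assume no $N$–$N$ edge crosses the left one. If no $P$–$P$ edge crosses the right one, sort $a,\dots,b$.

Otherwise, no $N$–$N$ edge crosses either break. The inequalities $m_{b-1}>\sum_{i=a}^{b-2}m_i$ and $m_{a+1}>\sum_{i=a+2}^bm_i$ cannot both hold. Reversing the order if necessary, assume the first fails. Sort $a,\dots,b-1$, which makes all of $D_{b-1}$ negative. Also make the first half of $D_b$ negative and its second half positive. A vertex of $D_{b-1}$ with $z$ neighbors in $D_b$ now has $[z-m_b/2]_+$ cut edges to them, no more than before.

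In both situations, Lemma 7(3) and its mirror image show that nothing is lost at the breaks. By (2) and (S2), the number of cut edges falls by at most $2\rho^2$. Lemma 7(1) then gives $m_i\le4\rho$ for all but three cells of $[a,b]$, as required.

**Case B: one of the two ranges contains no break.**

Let $j_0$ be a middle cell of that range. Let $J$ be the maximal run of cells containing $j_0$ with no break inside. Every cell of $J$ contains both signs. Every $i$ with $|i-j_0|\le2L$ belongs to $J$ and has $t_i=0$.

For $i\in J$, let $s_i$ be the largest size of a separated pair in the cells $J\cap[i-10,i+10]$, and let $r_i=\max\{|t_i|,s_i\}$. Choose $i_0\in J$ maximizing $r_i2^{-|i-j_0|/\Theta}$, and put $r=r_{i_0}$. Then $r\ge s_{j_0}\ge1$.

It suffices to prove $r\le K\rho/2$. Indeed, at most two of the 21 cells centered at $j_0$ have $p_i>r$, because any three include two nonconsecutive cells. The others have $m_i=2p_i\le2r$.

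Suppose instead that $r>K\rho/2$, so in particular $\rho\le\varepsilon r$. Reverse and shift the indices so that $i_0=0\le j_0$. Then $J\supseteq[0,2L]$. Exchange $S,T$ if necessary so that no $N$–$N$ edge crosses the left end of $J$. The choice of $i_0$ gives
$$r_i\le r\,2^{|i|/\Theta}\quad(i\in J),\qquad r_i\le r\,2^{-i/\Theta}\quad(0\le i\le j_0).\tag{6}$$

**Lemma 9.** For suitable absolute constants $L$ and $\varepsilon$, the following holds. If $j_0>L$ and $\rho\le\varepsilon r$, then some $W\subseteq N$ within cells $-L,\dots,L$ satisfies
$$\varepsilon r\le|W|\le r/\varepsilon,\qquad\operatorname{gain}(W)\ge\varepsilon|W|^2.$$

*Proof of Lemma 9.* Put $R_i=2r\,2^{|i|/\Theta}$, which bounds $r_{i'}$ for $i'\in J$ with $|i'-i|\le1$. A negative vertex in the cells $J\cap[-L,L]$ has no negative neighbor outside $J$.

**Case 1: $n_x>100R_x$ for some $x\in J$ with $|x|<L$.** Write $R=R_x$.

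Suppose first that $n_i\le20R$ for each $i\in J\cap\{x-1,x+1\}$. Then $\varphi\ge-41R$ on $N\cap C_x$. Let $W$ consist of $\lceil82R\rceil$ of these vertices.

Otherwise, two cells $y,y+1\in J$, one of them $x$, each have more than $20R$ negative vertices. Since $s_x\le R$, the cells $y-1$ and $y+2$, if in $J$, have at most $R$ negative vertices each. Call a negative vertex of $C_y$ or $C_{y+1}$ *bound* if its neighbors in the other of these two cells have signed sum below $-2R$. Since $|t_y|,|t_{y+1}|\le R$, a bound vertex has more than $R$ positive non-neighbors there.

Suppose bound vertices $v\in C_y$ and $v'\in C_{y+1}$ were adjacent. The non-neighbors of $v'$ in $C_y$ precede $v$. By (1), they have no edge to the non-neighbors of $v$ in $C_{y+1}$. This gives a positive separated pair of size above $R$, which is impossible.

So no edge joins the bound vertices of the two cells, and one of the cells has at most $R$ bound vertices. In that cell, more than $19R$ negative vertices have $\varphi\ge-R-2R-R$. Let $W$ consist of $\lceil8R\rceil$ of them.

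In either situation, $W$ is a clique on which $\varphi\ge-|W|/2$. By (5), $\operatorname{gain}(W)\ge|W|^2/2$. Also $r\le|W|\le83R_L$.

**Case 2: $n_i\le100R_i$ for all $i\in J$ with $|i|<L$.** Let $E(\ell)$ count the cut edges whose negative end lies in the cells $J\cap[-\ell,\ell]$. By (4),
$$E(\ell)\le(2\ell+1)\cdot100R_\ell\,(300R_{\ell+1}+2\rho)=O\big(\ell\,4^{\ell/\Theta}r^2\big)\qquad(1\le\ell\le L-2),\tag{7}$$
with an implied constant independent of $L$. Put $\eta=1/(100\Theta)$, and require $\varepsilon\le\eta/4$.

— *There are many cut edges.* We claim that $E(7\Theta)>\eta^2r^2$. Suppose not. Call a vertex *clean* if it meets at most $\eta r$ of the edges counted by $E(7\Theta)$. At most $2\eta r$ vertices are not clean.

We construct cliques $Z_0,Z_1,\dots$ of clean vertices, each of a single sign, with signs alternating. Since $r_0=r$, some cell of $J\cap[-10,10]$ has at least $r$ vertices of one sign. Let $Z_0$ be the clean ones.

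Given $Z_q$, let $v\in C_i$ be its first vertex, where $i\le7\Theta-2$. Some edge between $C_i$ and $C_{i+1}$ has both ends of the sign opposite to $v$. By (1), one of its ends is a later neighbor $u$ of $v$. Then $u$ is adjacent to all of $Z_q$. By (4), $\mathcal N[u]$ contains at least $|Z_q|-2\rho$ vertices with the sign of $u$.

Every edge from $v$ to these vertices is counted by $E(7\Theta)$, so at most $\eta r$ of them are adjacent to $v$. By (1), the others are later neighbors of $u$. They form a clique in $C_{i+1}\cup C_{i+2}$, and we let $Z_{q+1}$ be its clean vertices. Thus $|Z_{q+1}|\ge|Z_q|-5\eta r$, and the first vertex advances by one or two cells.

Run this for $3\Theta+14$ steps. All cell indices stay below $7\Theta-2$, and all cliques have size at least $r/2$. The clique $Z_{3\Theta+10}$ begins in a cell $i\ge3\Theta$. The clique $Z_{3\Theta+14}$ has the same sign and begins between cells $i+4$ and $i+8$. Each has at least half its vertices in a single cell, so $s_i\ge r/4$. But (6) gives $r_i\le r/8$. This proves the claim.

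— *Choosing a radius.* We have $(5/4)^{1/5}>4^{1/\Theta}$. By the claim and (7), if $L$ is a large enough absolute constant, some $\ell\in[7\Theta,L-7]$ satisfies
$$E(\ell+5)\le\tfrac54E(\ell).$$

— *Cutting at that radius.* Let $E^+$ count the cut edges with negative end in cells $\ell+1,\dots,\ell+5$. Among the positive vertices in cells $\ell+2,\dots,\ell+4$, choose $v^+$ with the fewest negative neighbors, say $\nu$.

By (4), a positive vertex of $C_{\ell+3}$ has at least $\nu-2\rho$ positive vertices in its closed neighborhood. Each of them has at least $\nu$ negative neighbors. Hence $\nu(\nu-2\rho)\le E^+$, and so $\nu^2\le2E^++4\rho^2$. An $N$–$N$ edge with one end on each side of $v^+$ has both ends adjacent to $v^+$. There are at most $\nu^2/4\le E^+/2+\rho^2$ such edges.

If $-\ell-5\in J$, cut in the same way on the left. Otherwise cut at the left end of $J$, which no $N$–$N$ edge crosses. Let $W$ consist of the negative vertices between the two cuts. Then
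$$\operatorname{gain}(W)\ge E(\ell)-\tfrac12\big(E(\ell+5)-E(\ell)\big)-2\rho^2\ge\tfrac12\eta^2r^2.$$
By (4) and (5), $\operatorname{gain}(W)\le2\rho|W|+|W|^2$, so $|W|\ge\eta r/4$. Also $|W|\le200LR_L$.

Once $L$ is fixed, $R_L/r$ is an absolute constant. A small enough $\varepsilon$ therefore serves both cases. □

We now finish Case B in two steps.

**Step 1: the cell counts nearly agree around cell $0$.** We show that
$$|t_i|\le r/(100\Theta)\qquad\text{for all }i\in J\text{ with }|i|\le\Theta.\tag{8}$$
If $j_0\le L$, these $t_i$ are zero. Otherwise take $W$ from Lemma 9, and let $w$ be the largest integer of the form $\lceil(1+\delta)^q\rceil$ not exceeding $|W|$. Then $w\ge|W|/(1+\delta)\ge\varepsilon r/2\ge\rho/\delta$, so $w$ is a scale.

Delete at most $\delta|W|$ vertices to obtain a set $W'$ of size $w$. By (4) and (5), each deletion lowers the gain by at most $2\rho+2|W|\le4|W|$. Hence
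$$\operatorname{gain}(W')\ge(\varepsilon-4\delta)|W|^2>2\delta w^2.$$
Apply Lemma 8 to the window centered at $0$. For the cells in (8), inequality (6) gives $|t_i|\le2r\le4w/\varepsilon<w/(2\delta)$. Therefore $|t_i|<\delta w\le\delta r/\varepsilon$, which proves (8).

**Step 2: sorting gains too much.** By (8), $s_0=r$. Among any six consecutive cells of $J\cap[-\Theta,\Theta]$, at most two have $m_i>5r$. Otherwise two nonconsecutive ones would have $p_i>2r$, contradicting (6). Choose a right end $b$ as follows.

- If some $b\in[10,10^5]$ has $m_bm_{b+1}\le r^2/64$, take it.
- Otherwise take $b\in[10^5-5,10^5]$ with $m_bm_{b+1}\le25r^2$, and call this side *long*.

If the first cell of $J$ has index at least $-10^5$, let $a$ be that index. Otherwise choose $a$ by the mirror image of the rule for $b$.

Sort $a,\dots,b$. By (8), $\tau\le r/100$. At each end, the loss is at most the product of the two adjacent values $m_i$. At the end of $J$ there is no loss, by Lemma 7(3).

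If neither side is long, Lemma 7(2) shows that the number of cut edges falls by at least
$$r^2/8-r^2/2000-r^2/32>r^2/16.$$
A long side contains at least $40000$ disjoint pairs of consecutive cells avoiding the set $X$ of Lemma 7(1). Each pair has $m_i^2+m_{i+1}^2>r^2/32$. So if a side is long, the number of cut edges falls by at least $156r^2-r^2/2000-50r^2$.

In both cases the decrease exceeds $2\rho^2$. Sorting preserves both cardinalities and acts inside one window, so (2) contradicts (S2) for $S$ or for $T$. This proves Theorem 5. □

### C.5 PROOF OF LEMMA 6

Choose a sequence of $\rho$-seams with successive differences in $[\Delta,2\Delta)$, extending beyond the nonempty cells on both sides. For each chosen seam $x$, fix sets $B_x,B_{x+1}$ that witness it. Successive seams $x,x'$ delimit a *piece* $C_{x+1}\cup\dots\cup C_{x'}$.

On each piece, consider the optimization in GROW with these witnesses and the cell counts of $S^*$. The restriction $Y^*$ of $S^*$ is feasible, because replacing the true boundary traces by the witnesses changes each $\mu(v)$ by at most $\rho$. Let $Y$ be the stored maximizer, and let $\widehat S$ be the union of these maximizers. Then $|\widehat S|=k$.

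In each end cell of the piece, $Y$ and $Y^*$ are at distance at most $2\rho$. With the witnesses as boundary, $Y$ is at least as good as $Y^*$. Restoring the true boundary changes this comparison by at most $\rho\cdot2\rho$ at each end. So $S_Y=(S^*\setminus Y^*)\cup Y$ satisfies
$$f(S_Y)\ge f(S^*)-4\rho^2.\tag{9}$$
When several pieces are replaced at once, the changes in $f$ add up, except for one cross term for each two consecutive pieces. Each cross term has absolute value at most $(2\rho)^2$.

**(1)** Sort the piece for the pair $S^*,S_Y$, which has $\tau=0$. Both resulting sets have size $k$. By optimality of $S^*$ and (9), sorting gains at most $4\rho^2$. Lemma 7(1) gives $\sum m_i^2\le32\rho^2$ outside two cells. Any $\Delta$ consecutive cells meet at most two pieces.

**(2)** In both cells of each chosen seam, the trace of $\widehat S$ is within $\rho$ of the witness. Hence $\widehat S$ satisfies (S1) with tolerance $2\rho$.

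Consider a size-preserving change inside two windows. These windows and their neighboring cells meet at most four pieces. Let $S'$ agree with $\widehat S$ on those pieces and with $S^*$ elsewhere. Then $|S'|=k$ and $f(S')\ge f(S^*)-16\rho^2-12\rho^2$. The change has the same effect on $f(S')$ as on $f(\widehat S)$. So it gains at most $28\rho^2\le(6\rho)^2$.

**(3)** If $\rho<1$, every distance bounded by $\rho$ is zero. The loss in (9) and all cross terms then vanish. □

### C.6 PROOF OF THEOREM 2

First, we show that the local problems are tractable.

**Lemma 10.** Fix a set outside a bounded number of consecutive cells $a,\dots,b$, and prescribe the cell counts $k_a,\dots,k_b$. Then $f$ can be maximized in polynomial time. This remains true if we force vertices in or out, bound the distances of the two end traces from given sets, or require (S1) on these cells.

*Proof.* Absorb the selected outside neighbors into $h$. The neighbors of $v\in C_i$ in $C_{i+1}$ form a prefix that grows with $v$. So the two cells can be merged, keeping their internal orders, in such a way that $u\in C_{i+1}$ precedes $v\in C_i$ exactly when they are adjacent. Inserting the cells one after another gives a single order with this property for all $i$.

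Scan the vertices in this order. The state records the number $x_i$ selected so far from each cell, and two distance counters. When $v\in C_i$ is scanned, its value of $\mu$ in the final set is already known:
$$h_v+k_i+x_{i+1}+(k_{i-1}-x_{i-1}),$$
where terms for cells outside $[a,b]$ are zero. So (S1) can be checked at that moment. Selecting $v$ earns $h_v+x_{i+1}$, and the edges inside cells contribute the constant $\sum_i\binom{k_i}2$. Accept only final states with $x_i=k_i$ for all $i$ and admissible distances. There are $n^{O(b-a+1)}$ states. □

**Correctness.** Every recorded set has size $k$, so it suffices to consider the correct $\lambda$. The initial library is $n$-accurate. Suppose $\mathcal F$ is $\rho$-accurate at the start of a round.

Apply Lemma 6(1) to the first GROW. Any $\Delta$ consecutive cells contain at least $\Delta/2-4\ge\Delta/4$ disjoint consecutive pairs avoiding the omitted cells. In one such pair, the squared distances sum to at most $256\rho^2/\Delta=\rho'^2$. So the resulting library is $\rho'$-accurate.

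Let $\widehat S$ be the set given by Lemma 6 for the second GROW. It is strongly $6\rho'$-stable, and by Lemma 4 it fits a $6\rho'$-profile.

Any $\Delta$ consecutive cells contain a window. If that window is empty, it contains a seam trivially. Otherwise $\widehat S$ is a candidate in the search that PRUNE performs for this window, this profile and the counts of $\widehat S$. So PRUNE stores the traces of some set $T$ with the same data.

By Theorem 5, there are 21 consecutive cells in the window in all but three of which $T$ is within $6K\rho'$ of $\widehat S$. In all but four of them, $\widehat S$ is within $8\rho'$ of $S^*$. Among ten disjoint consecutive pairs, one avoids all seven exceptions. It gives a seam with error at most
$$(8+6K)\rho'\le\rho/2.$$
Thus the new library is $\rho/2$-accurate. When the loop ends we have $\rho<1$, and Lemma 6(3) shows that step 4 records an optimum.

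**Running time.** By Lemma 10, GROW takes time polynomial in the input length and the size of its library.

Each condition tested by PRUNE depends on the traces in at most $2\Lambda+3$ consecutive cells. Given those traces, (S1) and the counts are checked directly. Conditions (S2), (F1) and (F2) require the best size-preserving change, addition or removal in a window. Lemma 10 computes these after enumerating the cell counts. Each search is therefore a reachability problem on tuples of $2\Lambda+2$ consecutive library entries, which takes polynomial time.

PRUNE stores one set for each window, count vector and profile. Its output thus has size $n^{O(1)}$, with an exponent that does not depend on the library it receives. Hence one fixed polynomial bounds the cost of every round.

Step 4 is a left-to-right dynamic program whose state is the last trace and the number of vertices selected. There are $O(\log n)$ rounds and $O(n^2)$ values of $\lambda$, and all numbers have polynomial bit length. So Algorithm 1 runs in polynomial time. □
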